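\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Guarding a Maneuvering Convex Target Set\\ in the Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a target defense game in $\bR^n$ in which an arbitrary closed convex target maneuvers in cooperation with its defenders. The attacker is faster than the target and slower than the defenders, whose speeds and capture radii may differ. We give a semi-analytical barrier function that extends the one of Lee and Bakolas for a stationary target. For one defender with point capture, it solves the game at all speeds and in every dimension. For a mobile target and positive capture radii, we determine exactly when it solves the game for all convex targets: each defender's speed must be at least the sum of the speeds of the attacker and the target, and either there is one defender or the game is planar. Under the same speed condition, it also solves the game for a ball guarded by any number of defenders in any dimension. We then obtain the values of the capture and attack games of degree. The strategies use position information only.
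\end{abstract}

\section{Introduction}

Many assets that need protection, such as ships and aircraft, have a spatial extent and can also move away from a threat. Differential game theory has mostly treated these two features separately. The study of extended targets goes back to Isaacs \cite{isaacs}. In \cite{lee}, Lee and Bakolas consider a stationary closed convex target in $\bR^n$ and one faster defender with point capture. They show that the winner is decided by whether the target meets the attacker's Apollonius ball, and they derive the values of two games of degree.

The stationary problem is now well understood. Fu and Liu \cite{fu} justify the geometric solution for several defenders. Dorothy \textit{et al.} \cite{dorothy} remove convexity in the case of point capture, and Huang \textit{et al.} \cite{huang}, following Dutkevich and Petrosyan \cite{dutkevich}, allow a capture radius. Zhao and Ji \cite{helly} treat any closed target and any team of defenders no slower than the attacker. Ivanov and Koshkin \cite{ivanov} show that, for convex targets and positive radii, discrete-time play attains the same value. In all of these games the attacker's part is simple, since it can run straight to a fixed point.

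Maneuvering targets are the subject of active target defense, where the target is usually a point or a ball. Garcia \textit{et al.} study a planar point target with a fast defender \cite{fast} and with a defender as fast as the attacker \cite{complete}. Oyler \textit{et al.} \cite{oyler} analyze a related three-player game through dominance regions, and two defenders are considered in \cite{two}. Zhao \textit{et al.} \cite{surface} treat a target confined to a plane in $\bR^3$, with capture radii and equal attacker and defender speeds. To our knowledge, no exact solution is available for a maneuvering convex target of general shape.

We extend the barrier theorem of \cite{lee}, and both of its value functions, to such targets. The barrier function is the clearance that the target obtains from its best straight-line escape. The main task is to prove that the attacker wins when this clearance is negative. Several escape directions may be equally good, and the attacker must then answer all of them with one heading. Theorem~\ref{thm:barrier} gives conditions under which it can. Theorem~\ref{thm:sharp} shows that these conditions are sharp, so that outside them the straight-line solution is wrong.

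Three ingredients are borrowed. Lemma~\ref{lem:aim} is the extremal aiming rule of Krasovskii and Subbotin \cite{ks}. Lemma~\ref{lem:confine} is the known confinement of the attacker to its dominance region \cite{dutkevich,dorothy,huang,helly}. We prove both in the form we need. The averaging step in the proof of Theorem~\ref{thm:barrier} is modeled on the standard proof of Kirszbraun's theorem \cite{kirszbraun}.

Section~\ref{sec:form} formulates the game. Section~\ref{sec:kind} solves the Game of Kind and Section~\ref{sec:degree} the Games of Degree. Section~\ref{sec:num} works out two examples, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\bS$ for the unit sphere of $\bR^n$, where $n\ge2$. Balls are closed, and a point counts as a ball. The support function of a compact set $C$ is $h_C(\nu)=\max_{z\in C}\ip{\nu}{z}$.

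\subsection{Target-Defense Game with a Maneuvering Target}
An attacker $E$ plays against a team formed by defenders $P_1,\dots,P_N$ and a target $T$. The target occupies the set $\Omega+x_T$, where $\Omega\subsetneq\bR^n$ is nonempty, closed and convex. The defenders may pass through it. With the attacker's speed normalized to one, the kinematics are
\[
\dot x_E=u_E,\quad \dot x_T=u_T,\quad \dot x_i=u_i,\qquad
\|u_E\|\le1,\quad \|u_T\|\le w,\quad \|u_i\|\le v_i,
\]
where $0\le w<1<v_i$. The state is $\mbx=(x_E,x_T,x_1,\dots,x_N)$, and we put
\[
\eta_i=x_E-x_i,\qquad \Omega_\mbx=\Omega+x_T-x_E .
\]
\emph{Attack} occurs when $0\in\Omega_\mbx$. \emph{Capture} occurs when $\|\eta_i\|\le r_i$ for some $i$, where $r_i\ge0$. The game ends at the first time $t_f$ at which either occurs. The attacker wins if attack comes strictly first, and the team wins if capture does. Neither holds at the initial state $\mbx_0$. Let $\cX$ (resp., $\cX_+$) be the set of states with $\|\eta_i\|\ge r_i$ (resp., $\|\eta_i\|>r_i$) for all $i$. The game of \cite{lee} is the case $w=0$, $N=1$, $r_1=0$.

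A strategy consists of finitely many phases, which end at times determined by the positions observed so far. In each phase a player either uses a sample-and-hold state feedback or uses pure pursuit, that is, heads at full speed for a moving point. A guarantee must hold against all measurable velocities of the opposing side.

We shall use the following two hypotheses.
\begin{itemize}
\item[(H1)] $v_i\ge1+w$ for all $i$, and at least one of the following holds: $N=1$; $n=2$; $\Omega$ is a ball; $w=0$.
\item[(H2)] $N=1$ and $r_1=0$.
\end{itemize}

\section{Game of Kind}\label{sec:kind}

\subsection{Safe Region and Barrier Function}
For $\mbx\in\cX$, the safe region of $E$, in coordinates centered at $E$, is
\[
\cA(\mbx)=\bigcap_i\cA_i(\mbx),\qquad
\cA_i(\mbx)=\{z:\|z+\eta_i\|\ge r_i+v_i\|z\|\}.
\]
The set $\cA_i$ is given by $c_i\le0$, where
\[
c_i(z;\mbx)=(r_i+v_i\|z\|)^2-\|z+\eta_i\|^2
\]
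is strongly convex in $z$. For $\nu\in\bR^n$ define
\begin{equation}\label{eq:phi}
\varphi(\nu;\mbx)=\max_{z\in\cA(\mbx)}\big(\ip{\nu}{z}-w\|\nu\|\|z\|\big),\qquad
g(\nu;\mbx)=\inf_{y\in\Omega_\mbx}\ip{\nu}{y},\qquad F=g-\varphi .
\end{equation}
If $T$ flees in the direction $\nu\in\bS$, then $g$ is its initial lead in that direction, and $\varphi$ is the most that $E$ can gain within the safe region. The barrier function is
\begin{equation}\label{eq:B}
B(\mbx)=\max_{\nu\in\bS}F(\nu;\mbx).
\end{equation}
To make the attacker finish in finite time, we also use a deadline $\tau\in[0,\infty]$. The functions $\varphi(\nu;\mbx,\tau)$, $F(\nu;\mbx,\tau)$ and $B(\mbx,\tau)$ are obtained by adding the constraint $\|z\|\le\tau$ to \eqref{eq:phi}.

For $e\in\bS$, the function $s\mapsto\|se+\eta_i\|-v_is$ decreases at rate at least $v_i-1$. Hence the radial function of $\cA_i$ is continuous in $(e,\eta_i,r_i)$, is strictly decreasing in $r_i$, and vanishes exactly when $\|\eta_i\|=r_i$. It follows that $\varphi$ is continuous. Moreover, $g$ is the sum of $\ip{\nu}{x_T-x_E}$ and an upper semicontinuous function of $\nu$ that is finite somewhere on $\bS$. So the maximum in \eqref{eq:B} is attained, and $B$ is continuous in the state, the deadline and the radii.

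\begin{lemma}\label{lem:kkt}
Let $\mbx\in\cX_+$, $\tau\in(0,\infty]$ and $\nu\in\bS$.
\begin{itemize}
\item[(i)] The maximum defining $\varphi(\nu;\mbx,\tau)$ is positive and is attained at a unique point $z=se$, with $s>0$ and $e\in\bS$, called the aim point. Moreover,
\[
\nabla_\nu\varphi=y:=z-ws\nu,\qquad \ip{\nu}{y}=\varphi .
\]
\item[(ii)] Write $z+\eta_i=\ell_ip_i$ with $\ell_i>0$ and $p_i\in\bS$. A feasible $z=se\neq0$ is the aim point if and only if there are $k_0,\dots,k_N\ge0$, equal to zero for inactive constraints, such that
\begin{equation}\label{eq:kkt}
\nu=me-\sum_{i=1}^N k_ip_i,\qquad m=w+k_0+\sum_{i=1}^N v_ik_i .
\end{equation}
Here $k_0$ belongs to the deadline. The multipliers are bounded in terms of the speeds, and $wm\le1$ if $v_i\ge1+w$ for all $i$.
\item[(iii)] Let $\tau=\infty$. If the active constraints have positive multipliers and linearly independent vectors $v_ie-p_i$, then $z$, $k_i$ and $\varphi$ are smooth near $(\nu,\mbx)$. Where $g$ is finite,
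\begin{equation}\label{eq:grad}
\nabla_{x_T}F=\nu,\qquad \nabla_{x_i}F=k_ip_i,\qquad \nabla_{x_E}F=-me .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The origin is strictly feasible, so a small multiple of $\nu$ gives a positive value. The objective is concave and positively homogeneous in $z$. The midpoint of two distinct maximizers would be a strictly feasible maximizer, and scaling it up would increase the objective. This proves uniqueness, and Danskin's theorem \cite{danskin} gives the gradient.

An active constraint has gradient $\nabla c_i=2\ell_i(v_ie-p_i)$. Thus \eqref{eq:kkt} is the Karush--Kuhn--Tucker condition of a convex program satisfying Slater's condition, with multiplier $k_i/(2\ell_i)$ for $c_i$. Taking norms gives
\[
1\ge m-\sum_{i\ge1}k_i=w+k_0+\sum_{i\ge1}(v_i-1)k_i,
\]
which bounds the multipliers. If all $v_i\ge1+w$, then $\sum_{i\ge1}k_i\le(m-w)/(1+w)$. The same inequality then gives $1+w\ge wm+w$.

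In (iii), some multiplier is positive because $w<1$, so the Hessian of the Lagrangian is negative definite. The implicit function theorem applies to the optimality system. The envelope formula gives $\nabla_{\eta_i}\varphi=k_ip_i$, and \eqref{eq:grad} follows.
\end{proof}

\subsection{Extremal Aiming and Confinement}
Append to the state a clock with $\dot\tau=-1$, and write $Z=(\mbx,\tau)$. Call a vector \emph{tangent} to a set $K$ at $Y$ if it is a limit of vectors $f$ such that $Y+hf\in K$ for all small $h>0$.

\begin{lemma}\label{lem:aim}
Let $K\subset\{\tau\ge0\}$ and $M$ be closed. Suppose that at every $Y\in K\setminus M$, one side can answer any full-speed velocities of its opponent so that $\dot Z$ is tangent to $K$ at $Y$. Then, from any point of $K$ and for any $\varepsilon>0$, this side can keep $Z$ within $\varepsilon$ of $K$ until a finite time at which $Z$ is within $\varepsilon$ of $M$.
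\end{lemma}

\begin{proof}
At each multiple of the sampling period $h$, take a point $Y\in K$ nearest to $Z$. Stop if $Y\in M$. Otherwise hold the velocities that minimize $\ip{\zeta}{\dot Z}$, where $\zeta=Z-Y$ is fixed until the next sample. Every tangent vector at $Y$ has nonpositive inner product with $\zeta$. Apply the hypothesis to the opponent's velocities that maximize $\ip{\zeta}{\dot Z}$. Since the two sides enter this expression additively, $\ip{\zeta}{\dot Z}\le0$ whatever the opponent does.

If $L$ bounds $\|\dot Z\|$, then $\dist(Z,K)^2$ therefore grows by at most $L^2h^2$ per step. Up to time $\tau(0)+1$ we get $\dist(Z,K)=O(\sqrt h)$. Since $K\subset\{\tau\ge0\}$, for small $h$ the procedure stops before that time.
\end{proof}

\begin{lemma}\label{lem:confine}
Ignore the target. For every $\varepsilon>0$, the defenders can capture $E$ in finite time while keeping $x_E(t)-x_E(0)$ within $\varepsilon$ of $\cA(\mbx_0)$.
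\end{lemma}

\begin{proof}
By compactness, a point close enough to every $\cA_i(\mbx_0)$ is close to $\cA(\mbx_0)$. It is therefore enough to treat one defender, whose position we call $x_P$ and whose index we drop. Let $M=\{\|\eta\|=r\}$ and
\[
K=\{r\le\|\eta\|\le r+(v-1)\tau,\ \ x_E+\cA(\mbx)\subset x_E(0)+\cA(\mbx_0)\}.
\]
At a point of $K\setminus M$, let $E$ use $e\in\bS$. Its ray leaves $x_E+\cA(\mbx)$ at a point $q_0=x_E+s_0e=x_P+(r+vs_0)p$, with $p\in\bS$. Let the defender use $vp$. The resulting positions are
\[
x_E=q_0-se,\qquad x_P=q_0-\ell p,\qquad \ell=r+vs,
\]
where $s$ decreases from $s_0$ at unit rate. We show that this motion stays in $K$ while $s>0$.

Put $c=1-\ip{e}{p}$. Then $\|\eta\|^2=(\ell-s)^2+2\ell sc$, so $r<\ell-s\le\|\eta\|\le\ell-s+\ell c/(v-1)$. Consequently
\[
\|\eta\|\,\frac{d\|\eta\|}{ds}=(v-1)(\ell-s)+(\ell+vs)c\ge(v-1)\|\eta\|,
\]
and the first condition in $K$ is preserved.

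For the second, fix $q\ne q_0$ and let $G(s)=\|q-x_P\|-r-v\|q-x_E\|$. At a zero of $G$, put $a=\|q-x_E\|>0$. Let $\alpha$ and $\beta$ be the angles subtended by $q$ and $q_0$ at $x_E$ and at $x_P$. The law of cosines, used as in \cite{helly}, gives
\[
\|q-q_0\|^2=(a-s)^2+2as(1-\cos\alpha)=v^2(a-s)^2+2(r+va)\ell(1-\cos\beta).
\]
Since $q\neq q_0$, this forces $\alpha>0$ and then $\beta<\alpha$. Thus $G'=v(\cos\beta-\cos\alpha)>0$ at every zero. A point $q$ with $G(s_0)<0$ therefore keeps $G<0$ as $s$ decreases, so the safe region does not grow.

Lemma~\ref{lem:aim} now brings $\|\eta\|$ below $r+2\varepsilon$ while $x_E(t)-x_E(0)$ stays within $\varepsilon$ of $\cA(\mbx_0)$. Pure pursuit completes the capture within time $2\varepsilon/(v-1)$. Since $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Geometry of the Escape Directions}
At a state where $B=0$, call $\nu\in\bS$ \emph{critical} if $F(\nu)=0$. The next lemma shows that the headings required of $E$ by different critical directions are close to one another.

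\begin{lemma}\label{lem:angle}
Let $\mbx\in\cX_+$, $\tau>0$ and $B(\mbx,\tau)=0$. Suppose that $w=0$, or $\Omega$ is a ball, or $n=2$. If $\nu_1,\nu_2$ are critical, with aim points $z_j=s_je_j$, then
\begin{equation}\label{eq:angle}
\|e_1-e_2\|\le w\|\nu_1-\nu_2\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $y_j=z_j-ws_j\nu_j$. For $\sigma\in\bR^n$ and small $h>0$,
\[
\varphi(\nu_j)+hg(\sigma)=g(\nu_j)+hg(\sigma)\le g(\nu_j+h\sigma)\le\varphi(\nu_j+h\sigma).
\]
By Lemma~\ref{lem:kkt}(i), $g(\sigma)\le\ip{\sigma}{y_j}$ for all $\sigma$. Hence $y_j\in\Omega_\mbx$, and $y_j$ minimizes $\ip{\nu_j}{\cdot}$ over that set. In particular,
\begin{equation}\label{eq:cross}
\ip{\nu_j}{y_k}\ge\ip{\nu_j}{y_j}=\varphi(\nu_j)>0\qquad(j,k=1,2).
\end{equation}
The optimality of $z_j$ gives
\begin{equation}\label{eq:opt}
\ip{\nu_j}{z_k}-ws_k\le\ip{\nu_j}{z_j}-ws_j .
\end{equation}
We may assume $\nu_1\ne\nu_2$.

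\emph{The case $w=0$.} Here $y_j=z_j$. By \eqref{eq:cross}, $z_2$ is also an aim point for $\nu_1$, so $z_1=z_2$.

\emph{The case of a ball.} Let $\Omega_\mbx$ have center $c$ and radius $R$. Then $y_j=c-R\nu_j$, so $z_j=c+a_j\nu_j$ with $a_j=ws_j-R$. For $j\ne k$, \eqref{eq:opt} reads $a_k(\ip{\nu_1}{\nu_2}-1)\le0$. Thus $0\le a_k\le ws_k$. Computing $\|z_1-z_2\|^2$ in two ways,
\begin{align*}
(s_1-s_2)^2+s_1s_2\|e_1-e_2\|^2&=(a_1-a_2)^2+a_1a_2\|\nu_1-\nu_2\|^2\\
&\le w^2(s_1-s_2)^2+w^2s_1s_2\|\nu_1-\nu_2\|^2,
\end{align*}
which implies \eqref{eq:angle}.

\emph{The case $n=2$.} By \eqref{eq:cross}, $\nu_2\neq-\nu_1$. Choose axes in which $\nu_1,\nu_2$ have polar angles $-\delta,\delta$, where $0<\delta<\pi/2$. Since $\varphi(\nu_j)>0$, we can write the polar angles of $e_1,e_2$ as $\theta-\alpha,\theta+\alpha$, with
\[
\theta\pm(\delta-\alpha)\in I:=(-\arccos w,\arccos w).
\]
In particular, $|\theta|<\pi/2$ and $\alpha<\pi$.

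We first show that $\alpha\ge0$. The function $\psi=\cos-\,w$ is positive and strictly log-concave on $I$. If $\alpha<0$, then $|\delta+\alpha|<\delta-\alpha$, so $\theta\pm(\delta+\alpha)\in I$ and
\[
\psi(\theta+\delta+\alpha)\,\psi(\theta-\delta-\alpha)>\psi(\theta+\delta-\alpha)\,\psi(\theta-\delta+\alpha).
\]
The product of the two inequalities \eqref{eq:opt} with $j\ne k$ says the opposite.

Next, \eqref{eq:cross} gives $\ip{\nu_1+\nu_2}{y_1/s_1+y_2/s_2}>0$, that is, $\cos\theta\cos\alpha>w\cos\delta$. Hence $\alpha<\pi/2$ and $\cos\alpha>w\cos\delta$. Again by \eqref{eq:cross},
\[
\det(y_1,y_2)\sin2\delta=\ip{\nu_1}{y_1}\ip{\nu_2}{y_2}-\ip{\nu_1}{y_2}\ip{\nu_2}{y_1}\le0 .
\]
Since $\sin(\alpha+\delta)\ge0$, we obtain
\begin{align*}
0\ge\frac{\det(y_1,y_2)}{2s_1s_2}
&=\sin\alpha\cos\alpha-w\cos\theta\sin(\alpha+\delta)+w^2\sin\delta\cos\delta\\
&\ge(\sin\alpha-w\sin\delta)(\cos\alpha-w\cos\delta).
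\end{align*}
Thus $0\le\sin\alpha\le w\sin\delta$, which is \eqref{eq:angle}.
\end{proof}

For one defender, a general target can be reduced to one of its points. A target point at relative position $y$ can reach the set
\[
\cC(y)=\{z:\|z-y\|\le w\|z\|\}
\]
no later than $E$. This set is the ball with center $y/(1-w^2)$ and radius $w\|y\|/(1-w^2)$. Define the \emph{strike region}
\[
\cS(\mbx)=\{y:\cC(y)\subset\cA(\mbx)\}.
\]
It is described by the inequalities $\ip{\sigma}{y}+w\|y\|\le(1-w^2)h_{\cA}(\sigma)$ for $\sigma\in\bS$. For $\mbx\in\cX_+$ it is therefore a compact convex neighborhood of the origin.

\begin{lemma}\label{lem:support}
Let $N=1$ and $\mbx\in\cX_+$. If $v_1\ge1+w$ or $r_1=0$, then $\varphi(\cdot\,;\mbx)$ is the support function of $\cS(\mbx)$.
\end{lemma}

\begin{proof}
Drop the index and fix $\nu\in\bS$. For $y\in\cS$, the contraction $z\mapsto y+w\|z\|\nu$ has a fixed point. This point lies in $\cC(y)\subset\cA$, so $\ip{\nu}{y}\le\varphi(\nu)$.

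Conversely, let $z=se$ be the aim point and $y=z-ws\nu$. It suffices to prove $\cC(y)\subset\cA$. In \eqref{eq:kkt} we have $k>0$, because $w<1$. Hence $\ell=r+vs$.

Suppose $v\ge1+w$. Let $z_0\in\cC(y)$ and $s_0=\|z_0\|$. Since $z-z_0=ws\nu-(z_0-y)$,
\[
(s-s_0)^2+2s(s_0-\ip{e}{z_0})=\|z-z_0\|^2\le w^2(s-s_0)^2+2ws\big(ws_0-\ip{\nu}{z_0-y}\big).
\]
The last bracket is nonnegative and $wm\le1$, so
\[
m(s_0-\ip{e}{z_0})\le ws_0-\ip{\nu}{z_0-y}.
\]
By \eqref{eq:kkt}, this says $k(vs_0-\ip{p}{z_0})\le\ip{\nu}{y}$, and equality holds for $z_0=z$. Therefore
\[
r+vs_0\le r+vs+\ip{p}{z_0-z}=\ip{p}{z_0+\eta}\le\|z_0+\eta\|,
\]
and $z_0\in\cA$.

Suppose instead that $r=0$ and $w>0$. Then $\cA$ and $\cC(y)$ are balls whose boundaries pass through $z$, with outer normals $ve-p$ and $\nu-we=k(ve-p)$ there. So one contains the other. Since $\ip{\nu}{y}>0$, we have $0\notin\cC(y)$, whereas $0\in\cA$. Hence $\cC(y)\subset\cA$.
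\end{proof}

\subsection{Barrier and Winning Sets}

\begin{theorem}\label{thm:barrier}
Consider the game of Section~\ref{sec:form}, with $B$ given by \eqref{eq:B}.
\begin{itemize}
\item[(a)] If $B(\mbx_0)>0$, the team can win. For any $\varepsilon>0$, it can do so while keeping $E$ at distance at least $B(\mbx_0)-\varepsilon$ from the target.
\item[(b)] If $B(\mbx_0)<0$ and (H1) or (H2) holds, the attacker can win.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\nu$ attain the maximum in \eqref{eq:B}. The target uses $u_T=w\nu$, and the defenders use Lemma~\ref{lem:confine} with $\varepsilon/2$, where we may assume $\varepsilon<B(\mbx_0)$. Put $z=x_E(t)-x_E(0)$, so that $\|z\|\le t$. Up to and including the time of capture,
\[
\dist(0,\Omega_{\mbx(t)})\ge g(\nu;\mbx_0)+wt-\ip{\nu}{z}\ge g(\nu;\mbx_0)-\big(\ip{\nu}{z}-w\|z\|\big)\ge B(\mbx_0)-\varepsilon .
\]

(b) In Steps 1--3, assume that $v_i\ge1+w$ for all $i$ and that one of the cases of Lemma~\ref{lem:angle} holds.

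\emph{Step 1: the set to be followed.} Increase every radius by a margin $\delta>0$, small enough that still $\mbx_0\in\cX_+$ and $B(\mbx_0)<0$. In Steps 1--3, $\cX$, $\cA$ and $B$ refer to the increased radii. Let
\[
K=\{(\mbx,\tau):\mbx\in\cX,\ 0\le\tau<\infty,\ B(\mbx,\tau)\le0\},\qquad M=\{(\mbx,\tau):0\in\Omega_\mbx\}.
\]
These sets are closed, and $(\mbx_0,\tau_0)\in K$ for large $\tau_0$.

Suppose Lemma~\ref{lem:aim} applies to $E$. Then $E$ comes within $2\varepsilon$ of the target while staying at least $\delta-2\varepsilon$ outside every true capture ball. Pure pursuit of a nearest target point then takes time at most $2\varepsilon/(1-w)$. For small $\varepsilon$, this wins.

To check the hypothesis of that lemma, fix $Y=(\mbx,\tau)\in K\setminus M$ and velocities $u_T,u_i$. Some $\nu$ has $g(\nu)>0$, and hence $\varphi(\nu)>0$. Thus $\tau>0$ and $\mbx\in\cX_+$. If $B(Y)<0$, then $Y$ is interior to $K$. So we may assume $B(Y)=0$.

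\emph{Step 2: one heading for all critical directions.} We claim that some $u_E$ with $\|u_E\|\le1$ satisfies
\begin{equation}\label{eq:heading}
1-\ip{e(\nu)}{u_E}\le w\big(w-\ip{\nu}{u_T}\big)\quad\text{for every critical }\nu,
\end{equation}
where $e(\nu)$ is the direction of the aim point. By compactness and the minimax theorem, it suffices to satisfy each finite convex combination of these inequalities. Given weights $\mu_j$, put $\bar e=\sum\mu_je_j$ and $\bar\nu=\sum\mu_j\nu_j$. By \eqref{eq:angle},
\[
1-\|\bar e\|^2=\tfrac12\sum_{j,k}\mu_j\mu_k\|e_j-e_k\|^2\le w^2(1-\|\bar\nu\|^2).
\]
In particular $\|\bar e\|\ge\|\bar\nu\|$ and $\bar e\ne0$. Dividing by $1+\|\bar e\|$ gives
\[
1-\|\bar e\|\le w^2(1-\|\bar\nu\|)\le w(w-\ip{\bar\nu}{u_T}).
\]
So $\bar e/\|\bar e\|$ satisfies the combined inequality, and the claim follows.

\emph{Step 3: tangency.} Fix $y^\circ\in\Omega_\mbx$ and $\varepsilon'>0$. Let $f$ be the velocity of $Z$ under $u_E,u_T,u_i$, with $u_T$ replaced by $u_T-\varepsilon'y^\circ$. It suffices to show that $Y+hf\in K$ for all small $h>0$.

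If not, there are $h_j\downarrow0$ and $\nu_j\in\bS$ with $F(\nu_j;Y_j)>0\ge F(\nu_j;Y)$, where $Y_j=Y+h_jf$. Let $k_{ij},\ell_{ij}$ be the data of Lemma~\ref{lem:kkt} for $(\nu_j,Y_j)$, and let $\tilde z_j$ be the aim point for $(\nu_j,Y)$. Along a subsequence, $\nu_j\to\nu$ and $k_{ij}\to k_i$. By upper semicontinuity, $\nu$ is critical at $Y$. By uniqueness, the aim points for $(\nu_j,Y_j)$ and for $(\nu_j,Y)$ both converge to the aim point $se$ for $(\nu,Y)$. Relation \eqref{eq:kkt} holds in the limit.

The Lagrangian for $(\nu_j,Y_j)$ is concave, with maximum $\varphi(\nu_j;Y_j)$. Evaluate it at $\tilde z_j$, which is feasible at $Y$. This gives
\[
\varphi(\nu_j;Y)-\varphi(\nu_j;Y_j)\le k_{0j}h_j+\sum_{i\ge1}\frac{k_{ij}}{2\ell_{ij}}\big(c_i(\tilde z_j;Y_j)-c_i(\tilde z_j;Y)\big).
\]
Insert this into $0<F(\nu_j;Y_j)-F(\nu_j;Y)$, divide by $h_j$, and pass to the limit. Using \eqref{eq:kkt}, then \eqref{eq:heading}, and then $wm\le1$, we find
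\begin{align*}
\varepsilon'\ip{\nu}{y^\circ}
&\le\ip{\nu}{u_T-u_E}+k_0-\sum_{i\ge1}k_i\ip{p_i}{u_E-u_i}\\
&\le m(1-\ip{e}{u_E})-(w-\ip{\nu}{u_T})\\
&\le(wm-1)(w-\ip{\nu}{u_T})\le0 .
\end{align*}
This contradicts $\ip{\nu}{y^\circ}\ge g(\nu)=\varphi(\nu)>0$.

\emph{Step 4: one defender.} Let $N=1$, and drop the index. By Lemma~\ref{lem:support}, $B(\mbx_0)<0$ means that no hyperplane separates $\Omega_{\mbx_0}$ from $\cS(\mbx_0)$. So some $y\in\Omega_{\mbx_0}$ is interior to $\cS(\mbx_0)$. The attacker treats this one point of the moving target as its target, for which the barrier function is again negative. If $v\ge1+w$, Steps 1--3 apply, since a point is a ball. This completes the proof under (H1).

\emph{Step 5: point capture.} There remains the case $N=1$, $r=0$, $w>0$. Let $y(t)$ be the relative position of the point chosen in Step 4. For $y\ne0$ put
\[
\Lambda(y,\eta)=\min_{z\in\cC(y)}\|z+\eta\|/\|z\| .
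\]
Initially a dilate $a\,\cC(y)=\cC(ay)$ with $a>1$ lies in $\cA$, so the initial value satisfies $\Lambda_0>v$.

Where $\Lambda>1$, the set $\{z:\|z+\eta\|\ge\Lambda\|z\|\}$ is a ball that contains both $\cC(y)$ and the point $0\notin\cC(y)$. The two balls are distinct, so the minimizer $z=se$ is their unique point of tangency. By Danskin's theorem, $\Lambda$ is $C^1$ there. Let $p$ and $\nu$ be the unit vectors along $z+\eta$ and $z-y$. For some $\mu\ge0$, the Lagrange condition reads $p+\mu\nu=(\Lambda+\mu w)e$. With $u_E=e$, the envelope formula gives
\[
s\dot\Lambda=\ip{p}{\dot\eta}-\mu\ip{\nu}{\dot y}\ge(\Lambda+\mu w)-v-\mu w=\Lambda-v .
\]
Put $\kappa=(1-w)(\Lambda_0-v)/2$. Since $s\le\|y\|/(1-w)$, this heading yields $\dot\Lambda\ge2\kappa/\|y\|$ whenever $\Lambda\ge\Lambda_0$.

The set of pairs $(y,\eta)$ with $\Lambda_0\le\Lambda\le v+2$ and $|\log(\|y\|/\|y(0)\|)|\le4/\kappa$ is compact. With a short sampling period, the same heading therefore yields $\dot\Lambda\ge\kappa/\|y\|$ on every sampling interval that starts in this set. On such intervals $|\frac{d}{dt}\log\|y\||\le2\dot\Lambda/\kappa$, so the set can be left only through $\Lambda>v+2$. Hence $\Lambda>v+2$ at some sampling instant. Capture has not occurred, because $\eta=0$ would give $\Lambda=1$.

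At that instant, the point $y/(1-w)\in\cC(y)$ shows that
\[
\|\eta\|\ge(\Lambda-1)\frac{\|y\|}{1-w}>(v+1)\frac{\|y\|}{1-w}.
\]
Pure pursuit reaches the chosen point within time $\|y\|/(1-w)$, which is too short for capture.
\end{proof}

\begin{corollary}\label{cor:one}
Let $N=1$, and let $v_1\ge1+w$ or $r_1=0$. The team can win if $\Omega_{\mbx_0}$ is disjoint from $\cS(\mbx_0)$. The attacker can win if $\Omega_{\mbx_0}$ meets the interior of $\cS(\mbx_0)$.
\end{corollary}

\begin{example}[Point capture]
Under (H2), $\cA$ is the ball with center $\eta/(v^2-1)$ and radius $v\|\eta\|/(v^2-1)$. Hence
\begin{equation}\label{eq:oval}
\cS(\mbx)=\left\{y:\ \left\|\frac{y}{1-w^2}-\frac{\eta}{v^2-1}\right\|+\frac{w\|y\|}{1-w^2}\le\frac{v\|\eta\|}{v^2-1}\right\}.
\end{equation}
For $w=0$ this is the Apollonius ball, and Corollary~\ref{cor:one} is Theorem~1 of \cite{lee}. For a point target in the plane, it is the familiar comparison of two Apollonius circles \cite{fast,oyler}.
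\end{example}

\begin{remark}
In Corollary~\ref{cor:one}, the team uses only a translation and the attacker follows only one point. The corollary therefore remains true if the target may also rotate or deform, provided each of its points has speed at most $w$.
\end{remark}

\subsection{Sharpness of the Hypotheses}

\begin{theorem}\label{thm:sharp}
Fix $n$, $N$, the speeds and the radii, with $w>0$ and all $r_i>0$. Suppose that $v_i<1+w$ for some $i$, or that $N\ge2$ and $n\ge3$. Then there are a target $\Omega$, equal to the intersection of two half-spaces, and an initial state with $B<0$ from which the team can win.
\end{theorem}

\begin{proof}
\emph{A second-order identity.} Consider a pair $(\nu,\mbx)$ as in Lemma~\ref{lem:kkt}(iii) and a unit vector $\sigma\perp\nu$. Primes denote derivatives at $\theta=0$ along $\nu_\theta=\nu\cos\theta+\sigma\sin\theta$, and sums run over the active defenders. Define
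\[
D=\nabla^2_\nu\varphi[\sigma,\sigma]=\ip{\sigma}{z'}-ws,\qquad
Q=m\|e'\|^2-\sum v_ik_i\|p_i'\|^2-w .
\]
We have $z'=s'e+se'=v_is'p_i+\ell_ip_i'$ and $m'=\sum v_ik_i'$. Differentiating \eqref{eq:kkt} and taking the inner product with $z'$ gives $\ip{\sigma}{z'}=ms\|e'\|^2-\sum k_i\ell_i\|p_i'\|^2$. Since $\ell_i=r_i+v_is$,
\begin{equation}\label{eq:QD}
sQ=D+\sum k_ir_i\|p_i'\|^2 .
\end{equation}

\emph{A configuration with $D<0<Q$.} We can prescribe $s$, $e$ and the active $p_i$ by setting $\eta_i=(r_i+v_is)p_i-se$ and placing the other defenders far away. The resulting state lies in $\cX_+$. If $\sigma$ is orthogonal to $e$ and to all active $p_i$, reflection symmetry gives $s'=k_i'=0$. Then \eqref{eq:kkt} yields
\begin{equation}\label{eq:lambda}
z'=\lambda\sigma,\qquad p_i'=\frac{\lambda\sigma}{\ell_i},\qquad \frac1\lambda=\frac ms-\sum\frac{k_i}{\ell_i}>0 .
\end{equation}

Suppose first that some defender has $v<1+w$. Make it the only active one, with $p=e=\nu$. Then $k=(1-w)/(v-1)$ and $m=(v-w)/(v-1)>1/w$. As $s$ increases from $0$ to $\infty$, the quantity $s/\lambda=m-ks/(r+vs)$ decreases strictly from $m$ to $1+(1-w)/v$, which is less than $1/w$. So $D=\lambda-ws$ vanishes at some $s$ and is negative for smaller $s$. At the zero, $Q>0$ by \eqref{eq:QD}. A slightly smaller $s$ gives $D<0<Q$.

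Suppose next that all $v_i\ge1+w$, $N\ge2$ and $n\ge3$. Take $e,p_1,p_2$ in a two-dimensional subspace, with $p_1$ and $p_2$ on opposite sides of the line $\bR e$. Then $v_1e-p_1$ and $v_2e-p_2$ are independent. Choose $k_1=k_2>0$ so that $\nu=we+\sum k_i(v_ie-p_i)$ has norm one.

Let $\sigma_1\perp\nu$ be a unit vector in the subspace. Small rotations of $\nu$ towards $\sigma_1$ change only $k_1$ and $k_2$, so $z'=0$ in this direction. Let $\sigma_2$ be a unit normal to the subspace. In this direction \eqref{eq:lambda} holds, with $\lambda>s/m\ge ws$. For $\sigma=\sigma_1\cos\chi+\sigma_2\sin\chi$, linearity gives
\[
D=\lambda\sin^2\chi-ws,\qquad \|p_i'\|=\lambda|\sin\chi|/\ell_i .
\]
By \eqref{eq:QD}, taking $\sin^2\chi$ slightly below $ws/\lambda$ again gives $D<0<Q$.

\emph{The target.} For small $\theta>0$, choose $\Omega$ so that at the state just constructed
\[
\Omega_\mbx=\{y:\ip{\nu_\theta}{y}\ge\varphi(\nu_\theta),\ \ip{\nu_{-\theta}}{y}\ge\varphi(\nu_{-\theta})\}.
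\]
This set does not contain $0$. The function $g$ equals $-\infty$ outside the cone generated by $\nu_{\pm\theta}$. On that cone it is linear, and it agrees with $\varphi$ at $\nu_{\pm\theta}$. Since $D<0$, $\varphi$ is concave on the segment joining $\nu_{\pm\theta}$. Hence $F\le0$, $F(\nu_{\pm\theta})=0$ and $B(\mbx)=0$.

\emph{The winning maneuver.} Let $\bar F=\frac12(F(\nu_\theta;\cdot)+F(\nu_{-\theta};\cdot))$. This function is smooth near $\mbx$, and $\bar F\le B$. With suitable constant velocities, the team guarantees at $\mbx$ that $\bar F$ changes at rate at least
\[
H=w\|\nabla_{x_T}\bar F\|+\sum v_i\|\nabla_{x_i}\bar F\|-\|\nabla_{x_E}\bar F\| .
\]
For a smooth curve $a(\theta)$ of nonzero vectors, with $\hat a=a/\|a\|$,
\[
\left\|\frac{a(\theta)+a(-\theta)}2\right\|=\frac{\|a(\theta)\|+\|a(-\theta)\|}2-\frac{\theta^2}2\|a(0)\|\|\hat a'\|^2+o(\theta^2).
\]
Apply this to the gradients \eqref{eq:grad}. The averages of the norms cancel because $m=w+\sum v_ik_i$. What remains is $H=Q\theta^2/2+o(\theta^2)$, which is positive for small $\theta$.

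Fix such a $\theta$. On some neighborhood of $\mbx$ free of terminal states, the same constant velocities make $\bar F$ increase at rate at least $H/2$, whatever $E$ does. Now start from $\mbx$ with $x_T$ shifted by $-\delta\nu$. There $B=\bar F=-\delta\cos\theta<0$. If $\delta$ is small, then at time $4\delta/H$ the state is still in the neighborhood and $B\ge\bar F>0$. The team then wins by Theorem~\ref{thm:barrier}(a).
\end{proof}

\begin{corollary}
Let $w>0$ and all $r_i>0$. The sign of $B$ decides the game for every closed convex target and every initial state with $B\ne0$ if and only if $\min_iv_i\ge1+w$ and either $N=1$ or $n=2$.
\end{corollary}

\section{Games of Degree}\label{sec:degree}

A number is the value of a game if each side can guarantee it up to an arbitrarily small error. All the strategies used to establish the values below force termination, so the payoff of infinite plays is immaterial.

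\subsection{Capture Game of Degree}
When $B>0$, the team maximizes and $E$ minimizes $J_c=\dist(x_E(t_f),\Omega+x_T(t_f))$.

\begin{theorem}\label{thm:capture}
Under (H1) or (H2), the capture game has the value $V_c=B$. If $N=1$, then
\[
V_c(\mbx)=\dist(\Omega_\mbx,\cS(\mbx)),
\]
and on $\{\mbx\in\cX_+:B>0\}$ this is a $C^1$ solution of the Hamilton--Jacobi--Isaacs equation
\[
w\|\nabla_{x_T}V_c\|+v_1\|\nabla_{x_1}V_c\|-\|\nabla_{x_E}V_c\|=0 .
\]
The saddle point of the Hamiltonian is $u_T=w\nu^\star$, $u_1=v_1p_1$, $u_E=e$, where $\nu^\star$ is the unique maximizer in \eqref{eq:B} and $p_1,e$ point to its aim point.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:barrier}(a) gives the team's guarantee. For the attacker, take $\rho>B(\mbx_0)$ and replace $\Omega$ by its closed $\rho$-neighborhood. This lowers $B$ by $\rho$ and preserves (H1) and (H2). So $E$ either starts in the enlarged target or, by Theorem~\ref{thm:barrier}(b), reaches it before capture. It then fixes a nearest point of the true target and uses pure pursuit. The distance to that point decreases until the game ends, so $J_c\le\rho$.

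Let $N=1$. The distance formula follows from Lemma~\ref{lem:support} and separation. By the same lemma, $F$ is concave and positively homogeneous in $\nu$. Its positive maximum on $\bS$ is therefore attained at only one point. Lemma~\ref{lem:kkt}(iii) applies for every $\nu$, so Danskin's theorem shows that $B$ is $C^1$, with gradient \eqref{eq:grad} at $\nu^\star$. The equation is the identity $m=w+v_1k_1$, and the saddle point is read off from \eqref{eq:grad}.
\end{proof}

\subsection{Attack Game of Degree}
When $B<0$, the attacker maximizes and the team minimizes $J_a=\min_i(\|\eta_i(t_f)\|-r_i)$. Put $\bar\rho=\min_i(\|\eta_i(0)\|-r_i)$. For $0\le\rho\le\bar\rho$, let $B_\rho$ denote \eqref{eq:B} computed with the radii $r_i+\rho$.

\begin{theorem}\label{thm:attack}
Under (H1), if $B(\mbx_0)<0$, the value $V_a(\mbx_0)$ of the attack game is the unique $\rho^\star\in(0,\bar\rho)$ such that $B_{\rho^\star}(\mbx_0)=0$.
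\end{theorem}

\begin{proof}
The radial function of $\cA$ is continuous and strictly decreasing in $\rho$, and it vanishes at $\bar\rho$. Hence $B_\rho(\mbx_0)$ is continuous and strictly increasing, from $B(\mbx_0)<0$ to $\dist(0,\Omega_{\mbx_0})>0$. So $\rho^\star$ exists and is unique.

Hypothesis (H1) does not involve the radii. For $0\le\rho<\rho^\star$, Theorem~\ref{thm:barrier}(b) with the radii $r_i+\rho$ therefore gives $J_a>\rho$. For $\rho^\star<\rho<\bar\rho$, Theorem~\ref{thm:barrier}(a) brings some $P_i$ within $r_i+\rho$ of $E$ before attack. That defender then uses pure pursuit, which gives $J_a\le\rho$.
\end{proof}

\begin{remark}
For $w=0$, $N=1$ and $r_1=0$, Theorem~\ref{thm:capture} gives the distance between the target and the Apollonius ball. Theorem~\ref{thm:attack} gives $\max_{q\in\Omega+x_T}(\|q-x_1\|-v_1\|q-x_E\|)$. These are the two value functions of \cite{lee}, where the second is written with the opposite sign.
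\end{remark}

\section{Numerical Examples}\label{sec:num}

Both examples can be checked by hand. First let $N=1$, $r_1=0$, $v_1=2$ and $w=1/2$. Place $E$ at the origin and the defender at $3a$, where $a\in\bS$. Let the target be any closed convex set whose nearest point to $E$ is $da$, with $d>0$. By \eqref{eq:oval},
\[
\cS=\{y:\|4y+3a\|+2\|y\|\le6\},
\]
whose extreme point in the direction $a$ is $a/2$. The team wins for $d>1/2$, with $V_c=d-1/2$, whereas a stationary target is lost for every $d<1$. With capture radius $\rho$, the extreme point becomes $(3-\rho)a/6$. So for $d<1/2$ the attacker wins, with $V_a=3-6d$.

Next let $N=1$, $r_1=1$, $v_1=3/2$ and $w=3/4$, so that $v_1<1+w$. In the proof of Theorem~\ref{thm:sharp} we have $k=1/2$ and $m=3/2$. The quantity $D$ vanishes at $s=2/3$, where $Q=3/64>0$ and $\|\eta_1\|=4/3$. Thus the straight-line solution fails for a suitable wedge when the defender trails the attacker at a distance slightly below $4/3$.

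\section{Conclusion}\label{sec:concl}

We have extended the barrier and the value functions for guarding a convex target in $\bR^n$ to targets that maneuver. For positive capture radii, we have also determined the speeds, dimensions and team sizes for which the resulting formula solves the game for every convex target. Outside that range, $B>0$ still guarantees a win for the team, but the true barrier remains to be found. Initial states with $B=0$ and defenders no faster than the attacker have not been treated.

\begin{thebibliography}{99}
\bibitem{isaacs} R. Isaacs, \emph{Differential Games}. Wiley, 1965.
\bibitem{lee} Y. Lee and E. Bakolas, ``Guarding a target set from a single attacker in the Euclidean space,'' arXiv:2109.07075, 2021.
\bibitem{fu} H. Fu and H. H.-T. Liu, ``Justification of the geometric solution of a target defense game with faster defenders and a convex target area using the HJI equation,'' \emph{Automatica}, vol. 149, 110811, 2023.
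\bibitem{dorothy} M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, ``One Apollonius circle is enough for many pursuit-evasion games,'' arXiv:2111.09205, 2021.
\bibitem{huang} W. Huang, L. Liang, N. Xu, and F. Deng, ``Dominance regions of pursuit-evasion games in non-anticipative information patterns,'' arXiv:2502.02932, 2025.
\bibitem{dutkevich} Yu. G. Dutkevich and L. A. Petrosyan, ``Games with a `life-line'. The case of $l$-capture,'' \emph{SIAM J. Control}, vol. 10, 1972.
\bibitem{helly} T. Zhao and Z. Ji, ``Helly numbers of reach-avoid games,'' arXiv:2612.25999, 2026.
\bibitem{ivanov} S. Ivanov and E. Koshkin, ``Discrete-time optimal pursuit in reach-avoid games,'' arXiv:2612.07371, 2026.
\bibitem{fast} E. Garcia, D. W. Casbeer, and M. Pachter, ``Active target defense differential game with a fast defender,'' arXiv:1502.02747, 2015.
\bibitem{complete} E. Garcia, D. W. Casbeer, and M. Pachter, ``The complete differential game of active target defense,'' arXiv:2002.04054, 2020.
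\bibitem{oyler} D. W. Oyler, P. T. Kabamba, and A. R. Girard, ``Pursuit-evasion games in the presence of obstacles,'' \emph{Automatica}, vol. 65, 2016.
\bibitem{two} D. W. Casbeer, E. Garcia, and M. Pachter, ``The target differential game with two defenders,'' \emph{J. Intell. Robot. Syst.}, vol. 89, 2018.
\bibitem{surface} T. Zhao, Z. Ji, and L. Zhao, ``Three-dimensional active defense of a surface target,'' arXiv:2611.39327, 2026.
\bibitem{ks} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{kirszbraun} M. D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol. 22, 1934.
\bibitem{danskin} J. M. Danskin, \emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}. Springer, 1967.
\end{thebibliography}

\end{document}
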